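# Simple Linkage: Exact Limits for the Probability of Reproducing a Multi-Level Single-Linkage Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli and Schoen (1996) compared Simple Linkage (SL) with Multi-Level Single-Linkage (MLSL) on a common uniform sample from the unit cube, with threshold parameters $\sigma>1$ and $\sigma_M=\beta\sigma$, $\beta>1$. They assumed that function values are compared with a positive tolerance and that no search starts near the boundary. They showed that a starting point of MLSL is also one of SL with asymptotic probability at least $(\beta^{\sigma_M}-1)/(\beta^{\sigma_M}-1+\beta)$. Under the same assumptions we prove that this probability converges to the larger number $1-\beta^{-\sigma_M}$, and that no rule which decides at sampling time does better at the same rate of starts.

We then remove both assumptions. Allowing starts near the boundary changes the exponent, and the earlier bound can fail. If in addition the tolerance is zero and the objective is a nondegenerate $C^2$ function, we find the limit for all values of $\sigma_M$ except one. Above that critical value the limit depends only on $\beta$, the dimension, and the least number of constraints active at a boundary Karush–Kuhn–Tucker point.

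**Key words:** Multi Level Single Linkage, Simple Linkage, boundary effects, regular variation

## Introduction and basic definitions

We consider the maximization of a continuous function $f$ over $\Omega=[0,1]^d$ by local searches started from selected points of an independent uniform sample $X_1,X_2,\ldots$ Let $\mu$ be Lebesgue measure, $D(x,r)$ the open Euclidean ball, and $\omega=\mu(D(0,1))$. Given a tolerance $\epsilon\ge0$, put
$$B(x,r)=\{y\in\Omega\cap D(x,r): f(y)+\epsilon\ge f(x)\}.$$
Searches may start only from a fixed set $A$. Either $A=\Omega$, or $A$ is a compact subset of $(0,1)^d$ of positive measure, in which case we call it *interior*.

### Simple Linkage

Let $\sigma_i\to\sigma>0$, and define $\alpha_i$ by $\omega\alpha_i^d=\sigma_i\log i/i$. The standard choice is $\sigma_i\equiv\sigma$. SL examines $X_i$ only once, and starts a search from it on the event
$$S_i=\{X_i\in A,\ X_j\notin B(X_i,\alpha_i)\text{ for all }j<i\}.$$

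### Multi Level Single Linkage

Fix $\sigma_M>0$ and a batch size $N$. The multiples of $N$ are called *epochs*. Define $\delta_k$ by $\omega\delta_k^d=\sigma_M\log k/k$. MLSL examines every point again at each epoch, so it eventually starts a search from $X_i$ on the event
$$M_i=\{X_i\in A,\ \text{for some epoch }k\ge i,\ X_j\notin B(X_i,\delta_k)\text{ for all }j\le k,\ j\ne i\}.$$
For $\epsilon=0$ this is the test of Rinnooy Kan and Timmer (1987a; 1987b). As in (Locatelli and Schoen, 1996), we do not model sample reduction or the exclusion of points near optima already found.

Put $\beta=\sigma_M/\sigma$. Theorem 1 of (Locatelli and Schoen, 1996) states that, for $\epsilon>0$, $\beta>1$, $\sigma>1$ and no starts near the boundary,
$$\liminf_{i\to\infty}P(S_i\mid M_i)\ge\frac{\beta^{\sigma_M}-1}{\beta^{\sigma_M}-1+\beta}.\tag{1}$$
Linkage methods were developed further in (Locatelli, 1998; Schoen, 1998; Locatelli and Schoen, 1999). To our knowledge, (1) has remained the best estimate of this probability.

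Several ideas used below come from earlier work:

- Summing over the times at which a sequence of events stops occurring is a device of Barndorff-Nielsen (1961).
- Limiting crossing probabilities for sample minima were studied by Robbins and Siegmund (1972).
- The approximation of $B(x,r)$ by a half-ball underlies the analysis of Rinnooy Kan and Timmer.
- Competition between faces of different dimensions is known for the largest nearest-neighbour link (Dette and Henze, 1989; Penrose and Yang, 2023).

## 1. Exact asymptotic comparison of MLSL and SL

A point $p\in\Omega$ is a *KKT point* if $\nabla f(p)\cdot(y-p)\le0$ for all $y\in\Omega$. Its coordinates equal to $0$ or $1$ are *active*. We call $f$ *nondegenerate* if it is $C^2$ near $\Omega$, has finitely many KKT points, and at each of them:

- the partial derivatives in the active coordinates are nonzero;
- the Hessian in the remaining coordinates is nonsingular.

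All stationary points of such a function lie in $(0,1)^d$.

Let $F$ range over the closed faces of $\Omega$, including $\Omega$ itself. Let $c_F$ be the codimension of $F$, and $K_F$ the cone of feasible directions at its relative interior points. Put $\theta_F=2^{-c_F}$ if $\epsilon>0$, and
$$\theta_F=\min_{p\in F}\ \omega^{-1}\mu\{u\in K_F\cap D(0,1):\nabla f(p)\cdot u\ge0\}\qquad\text{if }\epsilon=0.$$
Thus $\theta_\Omega$ is $1$ in the first case and, for nondegenerate $f$, $1/2$ in the second. Set
$$\gamma_F=c_F/d+\sigma_M\theta_F .$$

One of our limits is expressed through a Poisson process. For $1\le c\le d$, $a\in\mathbb R^{d-c}$ and $w,r>0$, let
$$G_{a,w}(r)=\int_{u\in\mathbb R^{d-c},\,\|u\|<r}\big((w+a\cdot u)^+\big)^c\,du,$$
to be read as $w^d$ when $c=d$. Under $P_{a,w}$, take a Poisson process of pairs (time, radius) in $[0,\infty)^2$ whose mean measure gives mass $sG_{a,w}(r)$ to $[0,s]\times[0,r)$. Let $\rho(s)$ be the least radius seen up to time $s$, with $\min\emptyset=\infty$. Define
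$$\mathcal M=\{\rho(s)\ge s^{-1/d}\text{ for some }s\ge1\},\qquad \mathcal S=\{\rho(1)\ge\beta^{-1/d}\},$$
$$\Lambda_{d,c}(\beta)=\frac{\int P_{a,w}(\mathcal S\cap\mathcal M)\,d\nu}{\int P_{a,w}(\mathcal M)\,d\nu},\qquad d\nu=w^{c-1}dw\,da .$$

In the following theorems $N$, $\sigma$ and $\sigma_M$ are arbitrary unless restricted explicitly, and $i\to\infty$.

**THEOREM 1.** *Let $\epsilon>0$ and let $f$ be continuous. Then $P(S_i\mid M_i)\to(1-\beta^{-\gamma})^+$, where*
$$\gamma=\sigma_M\quad\text{if $A$ is interior},\qquad \gamma=\min_{c=0,\ldots,d}\Big(\frac cd+\frac{\sigma_M}{2^c}\Big)\quad\text{if }A=\Omega .$$

**THEOREM 2.** *Let $\epsilon=0$, let $f$ be nondegenerate, and let $A$ be interior.*

*(a) If $\sigma_M\le2$, or if $A$ contains no stationary point, then $P(S_i\mid M_i)\to(1-\beta^{-\sigma_M/2})^+$.*

*(b) If $\sigma_M>2$ and a local maximum lies in the interior of $A$, then $P(S_i\mid M_i)=1-O(i^{-\eta})$ for some $\eta>0$. Moreover, with probability one, SL misses only finitely many of the starting points of MLSL.*

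**THEOREM 3.** *Let $\epsilon=0$, let $f$ be nondegenerate, and let $A=\Omega$. Let $c$ be the least number of active coordinates of a KKT point on the boundary, with $c=d$ if there is no such point. Then $\theta_F>0$ whenever $c_F<c$. Put*
$$\gamma=\min_{c_F<c}\gamma_F,\qquad \sigma^\star=\max_{c_F<c}\frac{c-c_F}{d\,\theta_F}.$$

*(a) If $\sigma_M<\sigma^\star$, then $P(S_i\mid M_i)\to(1-\beta^{-\gamma})^+$.*

*(b) If $\sigma_M>\sigma^\star$, then $P(S_i\mid M_i)\to\Lambda_{d,c}(\beta)$. This limit equals $1$ if $c=d$, and lies strictly between $(1-\beta^{-c/d})^+$ and $1$ if $c<d$.*

The proofs share some notation. The letters $k,l,n$ denote large epochs, and sums over $k$ run over epochs. The positive constants $C,\kappa$ may change from line to line.

Exchanging $X_i$ with $X_1$ does not alter the law of the sample, so we may take $X_1$ as the point under examination. Write $P_x$ for probability given $X_1=x$, and put
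$$R_i=\min\{\|X_j-X_1\|:2\le j\le i,\ f(X_j)+\epsilon\ge f(X_1)\},$$
$$Q_k=\{R_k\ge\delta_k\},\qquad E_k=Q_k\setminus Q_{k+N}.$$
Let $T$ be the supremum of the epochs at which $Q_k$ occurs, with $T=0$ if there is none. After the exchange,
$$S_i=\{X_1\in A,\ R_i\ge\alpha_i\},\qquad M_i=\{X_1\in A,\ T\ge i\}.$$

Let $g_x(r)=\mu(B(x,r))$, $L_k=\sigma_M\log k$ and $\psi_k(x)=g_x(\delta_k)/(\omega\delta_k^d)\in[0,1]$. Since $\delta_k$ decreases,
$$e_k(x):=P_x(E_k)=(1-g_x(\delta_k))^{k-1}\big[1-(1-g_x(\delta_{k+N}))^N\big].$$
We have $g_x(\delta_k)=L_k\psi_k(x)/k$ and $0\le g_x(\delta_k)-g_x(\delta_{k+N})=O(L_k/k^2)$. Hence, uniformly in $x$,
$$e_k(x)=(1+o(1))\frac{NL_k}{k}\big(\psi_k(x)+O(1/k)\big)e^{-L_k\psi_k(x)},\tag{2}$$
$$e_k(x)\le \frac Ck L_k\psi_k(x)e^{-L_k\psi_k(x)}\le\frac Ck e^{-L_k\psi_k(x)/2}.\tag{3}$$

Under the hypotheses of each theorem, $\psi_k(x)\to\theta_\Omega>0$ for almost every $x$. For such $x$ we have $P_x(Q_k)\to0$ and $\sum_ke_k(x)<\infty$. If $Q_k$ occurs infinitely often, then either it occurs for all large $k$ or $E_k$ occurs infinitely often. Both have probability zero, so $T<\infty$ almost surely, and
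$$P_x(T\ge i)=\sum_{k\ge i}P_x(T=k),\qquad P_x(T=k)\le e_k(x).\tag{4}$$

Let $\eta_0$ be half the least positive $\theta_F$. We call $x$ *regular at epoch $k$* if
$$g_x(r')-g_x(r)\ge\eta_0\,\omega\,(r'^d-r^d)\qquad\text{for }0\le r\le r'\le2\delta_k.\tag{5}$$

A sequence has *index* $\lambda$ if it is asymptotic to a positive measurable function $h$ with $h(tk)/h(k)\to t^\lambda$ for all $t>0$. We use three standard facts (Bingham, Goldie and Teugels, 1987, Chapter 1). Such a sequence is $k^{\lambda+o(1)}$. A finite sum of such sequences has the largest of their indices. If $\lambda=-1-\gamma<-1$, Karamata's theorem gives
$$\sum_{k\ge i}h(k)\sim\frac{i\,h(i)}{N\gamma}.\tag{6}$$

Finally, we partition the cube. At epoch $k$, round to $0$ or $1$ each coordinate of $x$ whose distance from $\{0,1\}$ is less than $\delta_k$. The rounded coordinates define a face $F$, and the other coordinates are called *free*. Let $\Omega_{F,k}$ be the set of points that give the face $F$. If $\epsilon=0$, let $W_k$ be the set of points within $\delta_k\log^2k$ of a stationary point. If $\epsilon>0$, let $W_k=\emptyset$. Put
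$$I_{F,k}=\int_{\Omega_{F,k}\setminus W_k}e_k(x)\,dx .$$

Lemma 5 in the Appendix treats the case in which regular points dominate. Given $M_i$, the ratio $T/i$ then has a Pareto limit law, and asymptotically SL accepts the point exactly when $T/i<\beta$. The other lemmas determine which points dominate and deal with the remaining cases.

*Proof of Theorem 1.* If $A$ is interior, Lemma 6(iii) verifies the hypotheses of Lemma 5 with $\gamma=\sigma_M$. If $A=\Omega$, then $\int_Ae_k=\sum_FI_{F,k}$ and every $\theta_F$ is positive. Lemma 6(ii) verifies the same hypotheses with $\gamma=\min_F\gamma_F$. ∎

*Proof of Theorem 2.* By Lemma 6(iii), all points of $A\setminus W_k$ are regular, and
$$\int_{A\setminus W_k}e_k\sim\tfrac12\mu(A)NL_k\,k^{-1-\sigma_M/2}.\tag{7}$$

(a) If $A$ contains no stationary point, $A\cap W_k$ is eventually empty. If $\sigma_M\le2$, Lemma 7(i) shows that $\int_{W_k}e_k$ is negligible against (7). In both cases Lemma 5 applies with $\gamma=\sigma_M/2$.

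(b) By (4), (7) and Lemma 7(ii), $P(M_i\setminus S_i)=O(i^{-1-\eta})$ for some $\eta>0$. This probability is the same in the original labelling, so the Borel–Cantelli lemma gives the almost sure statement.

It remains to show that $P(M_i)\ge\kappa/i$. Let $p$ be a local maximum interior to $A$, and $k$ the first epoch with $k\ge i$. The Hessian at $p$ is negative definite. Hence $\|x-p\|\le k^{-1/d}$ implies $B(x,\delta_k)\subset D(p,Ck^{-1/d})$, and so $P_x(Q_k)\ge\kappa$. Integrating over these $x$ gives the bound. ∎

*Proof of Theorem 3.* Suppose the measure in the definition of $\theta_F$ vanishes at a point $p$ of a proper face $F$. Then $\nabla f(p)\cdot u\le0$ on $K_F$, which contains $\Omega-p$. So $p$ is a KKT point whose derivatives along $F$ vanish. By nondegeneracy it has exactly $c_F$ active coordinates. In particular $\theta_F>0$ when $c_F<c$. Note also that $\gamma-c/d$ has the sign of $\sigma_M-\sigma^\star$.

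(a) Here $\gamma<c/d\le1$. By Lemma 6(ii), $\sum_{c_F<c}I_{F,k}$ has index $-1-\gamma$, and its nonregular points are negligible. By Lemmas 6(i) and 7(i), the other faces and $W_k$ contribute at most $k^{-1-c/d+o(1)}$. Lemma 5 applies.

(b) Here $\gamma>c/d$. Choose disjoint neighbourhoods, as in Lemma 8, of the KKT points with exactly $c$ active coordinates, and let $\mathcal U$ be their union. We claim that, for some $\eta>0$,
$$\int_{\Omega\setminus(\mathcal U\cup W_k)}e_k=O(k^{-1-c/d-\eta}).\tag{8}$$
If $c_F\neq c$, then $\gamma_F>c/d$, and Lemma 6(i) gives the required bound on $\Omega_{F,k}$. If $c_F=c$, the continuous function $\phi_F(\cdot,0)$ of Lemma 6 vanishes only at the chosen KKT points, by the first paragraph. Hence $\psi_k\ge\kappa$ on $\Omega_{F,k}\setminus\mathcal U$. This set has measure at most $\delta_k^c$, so (3) completes the proof of (8).

Suppose $c<d$. By (4), (8) and Lemma 7(i),
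$$P(M_i,\ X_1\notin\mathcal U)=O(i^{-c/d-\eta'})$$
for some $\eta'>0$. By Lemma 8, each neighbourhood contributes $i^{-c/d+o(1)}$ to $P(M_i)$, and the fraction of this contribution lying in $S_i$ tends to $\Lambda_{d,c}(\beta)$. The limit follows.

Suppose $c=d$. Then (4), (8), Lemma 7(ii), and Lemma 8 with $\Lambda_{d,d}=1$ give $P(M_i\setminus S_i)=o(1/i)$. The level sets of $f$ are null, so $X_1$ is strictly the best of the first $k$ points with probability $1/k$. Thus $P(M_i)\ge1/(i+N)$, and the limit is $1$.

The stated properties of $\Lambda_{d,c}$ are proved in Lemma 9. ∎

### 1.1. Numerical values

In the setting of (1), the limiting probability of missing a start is exactly $\beta^{-\sigma_M}$. The earlier upper bound $\beta/(\beta^{\sigma_M}-1+\beta)$ is strictly larger for every $\beta>1$, by a factor that approaches $\beta$ as $\sigma_M$ grows.

The experiments in (Locatelli and Schoen, 1996) used $d=2$, $\sigma_M=4$ and $\sigma=2$, for which (1) gives $15/17$. The exact limits for these parameters are as follows.

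| Tolerance | Starting set and objective | Limit |
|---|---|---|
| $\epsilon>0$ | $A$ interior | $15/16$ |
| $\epsilon>0$ | $A=\Omega$ | $3/4$ |
| $\epsilon=0$ | as in Theorem 2(b) | $1$ |

The second row shows that (1) is false without its boundary assumption. The effect is strongest in high dimension. Taking $c=\lceil\log_2d\rceil$ in Theorem 1 gives $\gamma\le(\lceil\log_2d\rceil+\sigma_M)/d$. So for $\epsilon>0$, $A=\Omega$ and fixed $\sigma,\sigma_M$, the limit tends to $0$ as $d\to\infty$.

## 2. Variable thresholds and general one-pass rules

Section 2 of (Locatelli and Schoen, 1996) considers $\sigma_i\uparrow\sigma_M$ and suggests, without proof, that $P(S_i\mid M_i)\to0$. Theorem 1 with $\beta=1$ confirms this. Theorem 2(b) shows that the conclusion depends on the tolerance, since for $\epsilon=0$ the limit can be $1$.

One may also ask whether another acceptance rule could imitate MLSL better than SL does. A *one-pass rule* is a sequence of events $O_i$, where $O_i$ is determined by $X_1,\ldots,X_i$ and possibly by a randomization independent of the sample. It starts a search from $X_i$ when $O_i$ occurs. In this section we use the original labelling of the sample.

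**THEOREM 4.** *Let $\epsilon>0$, let $f$ be continuous, let $A$ be interior, and let $(O_i)$ be a one-pass rule.*

*(a) If $P(O_i)\le i^{-\sigma+o(1)}$ with $\sigma>0$, then $\limsup P(O_i\mid M_i)\le(1-(\sigma/\sigma_M)^{\sigma_M})^+$.*

*(b) If $\sum_iP(O_i)<\infty$, then $\liminf P(O_i\mid M_i)\le(1-\sigma_M^{-\sigma_M})^+$.*

*SL attains both bounds, with $\sigma_i\equiv\sigma$ in (a) and with $\sigma_i=1+2\log\log i/\log i$ for large $i$ in (b).*

*Proof.* The argument is that of the Neyman–Pearson lemma. Let $Y_i=\min_{j<i}\|X_i-X_j\|$. For small $r$ we have $B(x,r)=D(x,r)$ for all $x\in A$. Hence, for large $i$, $M_i$ occurs exactly when $X_i\in A$ and there is an epoch $k\ge i$ with $\delta_k\le Y_i$ and $X_{i+1},\ldots,X_k\notin D(X_i,\delta_k)$.

The conditional probability of $M_i$, given $X_1,\ldots,X_i$ and the randomization, is therefore $Z=\mathbf 1_A(X_i)h_i(Y_i)$ for a nondecreasing function $h_i\ge0$.

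Let $S_i'$ and $\alpha_i'$ belong to SL with a constant parameter $\sigma'\in(0,\sigma)$. Then $Z\ge h_i(\alpha_i')$ on $S_i'$, and $Z\le h_i(\alpha_i')$ off $S_i'$. Consequently
$$P(O_i\cap M_i)-P(S_i'\cap M_i)=E\big[Z(\mathbf 1_{O_i}-\mathbf 1_{S_i'})\big]\le h_i(\alpha_i')\big(P(O_i)-P(S_i')\big).$$
Since $P(S_i')\sim\mu(A)i^{-\sigma'}$, the right side is eventually nonpositive. Applying Theorem 1 and letting $\sigma'\uparrow\sigma$ proves (a).

In (b), $P(O_i)\le1/i$ for infinitely many $i$. The same argument applies along those $i$ with $\sigma=1$.

Finally, $P(S_i)\sim\mu(A)i^{-\sigma_i}$. For the second choice of $\sigma_i$ this is $\mu(A)/(i\log^2i)$, which is summable. Theorem 1 gives equality in both cases. ∎

## Conclusions

In the setting of Locatelli and Schoen, the probability that SL reproduces a start of MLSL converges to $(1-\beta^{-\sigma_M})^+$. This value is optimal among one-pass rules with the same rate of starts. Both simplifying assumptions of that setting affect the answer. The boundary can lower the exponent, and removing the tolerance produces, for nondegenerate objectives, a transition in $\sigma_M$.

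For $\epsilon=0$ we have not treated degenerate objectives, or the value $\sigma_M=\sigma^\star$ in Theorem 3. Theorem 2 also leaves out the case in which $\sigma_M>2$ and $A$ contains stationary points but has no local maximum in its interior.

## Appendix

Throughout, $f$ is continuous if $\epsilon>0$ and nondegenerate if $\epsilon=0$.

**LEMMA 5.** *Suppose that $\bar e_k=\int_Ae_k$ has index $-1-\gamma$ with $\gamma>0$, and that the points which are not regular at epoch $k$ contribute $o(\bar e_k)$. Then $P(T\ge ti\mid M_i)\to t^{-\gamma}$ for $t\ge1$, and $P(S_i\mid M_i)\to(1-\beta^{-\gamma})^+$.*

*Proof.* We first show that, uniformly over regular $x$,
$$P_x(T=k\mid E_k)\to1.\tag{9}$$
Fix $\tau\in(0,1)$, put $k'=k+N$, and let $n$ be the first epoch with $n\ge(1+\tau)k$.

Given $E_k$, the first of $X_{k+1},\ldots,X_{k'}$ to fall in $B(x,\delta_{k'})$ is uniform on that set. By (5), it lies outside $B(x,\delta_n)$ with probability at most
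$$\frac{\delta_{k'}^d-\delta_n^d}{\eta_0\,\delta_{k'}^d}\le\frac\tau{\eta_0}+o(1).$$
If it lies inside, it rules out $Q_l$ for $k'\le l\le n$.

Next put $n_j=2^jn$ for $j\ge0$. If $Q_l$ occurs for some $l\in[n_j,n_{j+1}]$, then $X_{k'+1},\ldots,X_{n_j}$ all avoid $B(x,\delta_{n_{j+1}})$. These points are independent of $E_k$, and for large $k$ there are at least $\tau n_{j+1}/4$ of them. By (5), the probability is at most $n_{j+1}^{-\tau\eta_0\sigma_M/4}$. The sum of these bounds over $j$ tends to $0$. Since $\tau$ is arbitrary, (9) follows.

By (4), (9) and the hypothesis, $P(X_1\in A,\ T=k)\sim\bar e_k$. So $P(M_i)\sim\sum_{k\ge i}\bar e_k$, and (6) gives the first assertion.

Let $1<t<\beta$. Since $(\delta_{\lceil ti\rceil}/\alpha_i)^d\to\beta/t>1$, for large $i$ the event $i\le T<ti$ implies $R_i\ge R_T\ge\delta_T\ge\alpha_i$. Thus $\liminf P(S_i\mid M_i)\ge1-t^{-\gamma}$. Letting $t\uparrow\beta$ gives the lower bound, which is trivial if $\beta\le1$.

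Now let $\max(1,\beta)<t<b$. There is $\tau\in(0,1)$ such that $\alpha_i\ge(1+\tau)\delta_k$ for all large $i$ and all $k\in[ti,bi]$. Given $E_k$ and $X_1=x$, the points $X_2,\ldots,X_k$ are independent and uniform on $\Omega\setminus B(x,\delta_k)$. For regular $x$, (5) therefore gives
$$P_x(R_i\ge\alpha_i\mid E_k)\le\exp\big(-(i-1)\eta_0\tau L_k/k\big)\to0,$$
uniformly in these $k$. Hence $P(S_i,\ ti\le T\le bi)=o(P(M_i))$, and
$$\limsup P(S_i\mid M_i)\le1-t^{-\gamma}+b^{-\gamma}.$$
Let $b\to\infty$ and $t\downarrow\max(1,\beta)$. ∎

For the next lemma, write $x\in\Omega_{F,k}$ as $x=p+\delta_kz$, where $p\in F$ is the rounded point. The vector $z$ ranges over a $c_F$-dimensional unit cube $Z_F\subset K_F$ with a vertex at $0$, and $dx=\delta_k^{c_F}dp\,dz$. Define
$$\phi_F(p,z)=\omega^{-1}\mu\{u\in D(0,1):z+u\in K_F,\ \nabla f(p)\cdot u\ge0\},$$
omitting the gradient condition if $\epsilon>0$. For $F=\Omega$ we set $\phi_\Omega\equiv\theta_\Omega$, which changes the definition only at stationary points.

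Each $\phi_F$ is continuous, because for $\epsilon=0$ the gradient does not vanish on the boundary. Since $K_F$ is a convex cone containing $z$,
$$\phi_F(p,z)\ge\phi_F(p,0),\qquad\min\phi_F=\theta_F .$$

**LEMMA 6.**

*(i) Uniformly on $\Omega_{F,k}\setminus W_k$ we have $\psi_k(x)=\phi_F(p,z)+O(\log^{-2}k)$. Moreover $I_{F,k}\le k^{-1-\gamma_F+o(1)}$.*

*(ii) If $\theta_F>0$, then $I_{F,k}$ has index $-1-\gamma_F$, and nonregular points contribute $o(I_{F,k})$.*

*(iii) If $A$ is interior, then for large $k$ all points of $A\setminus W_k$ are regular, and $\int_{A\setminus W_k}e_k\sim\mu(A)N\theta_\Omega L_k\,k^{-1-\sigma_M\theta_\Omega}$.*

*Proof.* Write $\delta=\delta_k$. For $\|u\|<1$, we have $x+\delta u\in\Omega$ exactly when $z+u\in K_F$. If $\epsilon>0$, uniform continuity gives $B(x,r)=\Omega\cap D(x,r)$ for $r\le2\delta$, so $\psi_k=\phi_F$.

If $\epsilon=0$ and $x\notin W_k$, nondegeneracy gives $\|\nabla f(p)\|\ge\kappa\delta\log^2k$. Also
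$$f(x+v)-f(x)=\nabla f(p)\cdot v+O(\delta\|v\|)\qquad\text{for }\|v\|\le2\delta .$$
So this difference has the sign of $\nabla f(p)\cdot v$ outside the cone
$$\big\{v:|\nabla f(p)\cdot v|\le C\,\|\nabla f(p)\|\,\|v\|\log^{-2}k\big\},$$
which fills a fraction $O(\log^{-2}k)$ of the ball. This proves the estimate for $\psi_k$. The bound on $I_{F,k}$ follows from (2) and $\mu(\Omega_{F,k})\le\delta^{c_F}$.

Now let $\theta_F>0$. Suppose that $x\notin W_k$ and that its free coordinates lie in $[2\delta,1-2\delta]$. Then $x+v\in\Omega$ for all $v\in K_F$ with $\|v\|\le2\delta$. By the above, $f(x+v)+\epsilon\ge f(x)$ for all such $v$ in a subcone which fills a fraction at least $\theta_F-o(1)\ge\eta_0$ of the ball. So $x$ is regular.

Since $L_k\log^{-2}k\to0$, (2) gives
$$e_k(x)\sim\frac{NL_k}k\,\phi_Fe^{-L_k\phi_F}$$
uniformly on $\Omega_{F,k}\setminus W_k$. Taking $F=\Omega$ proves (iii).

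For (ii), put $J(L)=\int_{F\times Z_F}\phi_Fe^{-L\phi_F}dp\,dz$. For each $\tau>0$ the set $\{\phi_F<\theta_F+\tau\}$ has positive measure. Hence $J(L)=e^{-L\theta_F+o(L)}$, and the complement of that set contributes $o(J(L))$. It follows that $J(L+s)/J(L)\to e^{-s\theta_F}$ for fixed $s$. So $J(L_k)$ has index $-\sigma_M\theta_F$.

The pairs $(p,z)$ with $x\in W_k$, or with a free coordinate outside $[2\delta,1-2\delta]$, have measure at most $k^{-1/d+o(1)}$. They contribute at most $k^{-1/d+o(1)}e^{-L_k\theta_F}=o(J(L_k))$. Thus both $I_{F,k}$ and its regular part are asymptotic to $NL_kk^{-1}\delta_k^{c_F}J(L_k)$, which has index $-1-\gamma_F$. ∎

**LEMMA 7.** *Let $\epsilon=0$. Then:*

*(i) $\int_{W_k}e_k=o(k^{-2}\log k)$;*

*(ii) $\sum_{k\ge i}P(T=k,\ X_1\in W_k,\ R_i<\alpha_i)=O(i^{-1-\eta})$ for some $\eta>0$.*

*Proof.* Write $\delta=\delta_k$. Since $\mu(W_k)\le k^{-1+o(1)}$, (3) shows that for each fixed $\kappa>0$ there is $\eta>0$ with
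$$\int_{W_k\cap\{\psi_k\ge\kappa\}}e_k=O(k^{-2-\eta}).\tag{10}$$

Let $x\in W_k$, let $p$ be the nearest stationary point, and fix $\tau\in(0,1/2)$. If $\|x-p\|\ge\tau\delta$, then $\|\nabla f(x)\|\ge\kappa\tau\delta$. By Taylor's formula, $f(x+v)\ge f(x)$ whenever $v$ makes an angle at most $\pi/3$ with $\nabla f(x)$ and $\|v\|\le\kappa'\tau\delta$, for a small constant $\kappa'$. Thus
$$\|x-p\|\ge\tau\delta\quad\Longrightarrow\quad\psi_k(x)\ge\kappa(\tau)>0.\tag{11}$$
By (3), the points with $\|x-p\|<\tau\delta$ contribute at most $C\tau^d\delta^d/k\le C\tau^dk^{-2}\log k$. As $\tau$ is arbitrary, (i) follows from (10) and (11).

For (ii), by (4) and (10), it suffices to show that $\psi_k(X_1)$ is bounded below on the event in question. Write $x=X_1$.

Suppose $p$ is not a local maximum. Its Hessian then has a positive eigenvalue, so there is a ball $D'\subset D(0,1/2)$ with $f\ge f(p)+\kappa\delta^2$ on $p+\delta D'$. If $\|x-p\|<\tau\delta$, then $f(x)\le f(p)+C\tau^2\delta^2$. For a small fixed $\tau$ this gives $p+\delta D'\subset B(x,\delta)$. The remaining $x$ are covered by (11).

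Suppose $p$ is a local maximum. On the event, $\delta_k\le R_k\le R_i<\alpha_i$. So some $y$ satisfies $f(y)\ge f(x)$ and $\delta_k\le\|y-x\|<\alpha_i$. For large $i$, both $x$ and $y$ lie in a neighbourhood of $p$ where $f(p)-f(\cdot)$ is comparable to $\|\cdot-p\|^2$. Hence $\|y-x\|\le C\|x-p\|$. This gives $\|x-p\|\ge\delta_k/C$, and (11) applies. ∎

**LEMMA 8.** *Assume the hypotheses of Theorem 3(b), and let $p$ be a KKT point with exactly $c$ active coordinates. Put $\ell_i=L_i^{-1/c}$ and $V_i=\ell_i^d\delta_i^c$, so that $V_i$ has index $-c/d$. There is $C_p>0$ such that, for every sufficiently small neighbourhood $U$ of $p$ in $\Omega$,*
$$\frac{P(M_i,\ X_1\in U)}{V_i}\to C_p\int P_{a,w}(\mathcal M)\,d\nu\in(0,\infty),$$
$$\frac{P(S_i\cap M_i,\ X_1\in U)}{V_i}\to C_p\int P_{a,w}(\mathcal S\cap\mathcal M)\,d\nu .$$

*Proof.* After permuting and reflecting coordinates, write $x=p+(t,z)$ with $t\in\mathbb R^{d-c}$ and $z\in[0,\infty)^c$. Then $\nabla_tf(p)=0$, the Hessian $H$ in $t$ is nonsingular, and $\nabla_zf(p)=-\lambda$ with all $\lambda_j>0$. Choose $U$ so small that the coordinates inactive at $p$ stay away from $0$ and $1$, and that on $U$
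$$\partial_{z_j}f\le-\lambda_j/2,\qquad\|\nabla_tf(x)\|\ge\kappa\|t\|-C\|z\|.$$
Put $|x|_k=\|t\|/\ell_k+\|z\|/(\ell_k\delta_k)$, which increases with $k$.

*Step 1: a uniform bound.* We claim that
$$e_k(x)\le\frac Ck\exp(-\kappa|x|_k^c)\qquad\text{if }x\in U\text{ and }\max_jz_j<\delta_k.\tag{12}$$
Write $\delta=\delta_k$, $q=\nabla_tf(x)$ and $h=\|z\|+\delta\|q\|$. Then $\kappa(\|z\|+\delta\|t\|)\le h\le C\delta$, so $L_k(h/\delta)^c\ge\kappa|x|_k^c$.

Consider the points $y=x+\big(v,\ \zeta-z/(4\sqrt d)\big)$ with
$$\|v\|\le\delta/4,\qquad q\cdot v\ge\delta\|q\|/8,\qquad\zeta\in[0,\infty)^c,\qquad\|\zeta\|\le\kappa_1h.$$
For a small fixed $\kappa_1$ they lie in $\Omega\cap D(x,\delta)$, they fill a set of measure at least $\kappa\delta^{d-c}h^c$, and they satisfy
$$f(y)-f(x)\ge\delta\|q\|/8+\kappa\|z\|-C\kappa_1h-C\delta^2\ge\kappa h-C\delta^2.$$
So there is $C_0$ such that $\psi_k(x)\ge\kappa(h/\delta)^c$ when $h\ge C_0\delta^2$. When $h<C_0\delta^2$, we have $L_k(h/\delta)^c=o(1)$. In both cases (3) gives (12).

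*Step 2: truncation.* A point of $U$ with $\max_jz_j\ge\delta_k$ lies in $\Omega_{F,k}\setminus W_k$ for a face with $c_F<c$. By Lemma 6(i), such points contribute at most $k^{-1-\gamma+o(1)}=o(V_k/k)$ to $\int_Ue_k$.

Integrating (12) over the other points gives, for $b\ge0$,
$$\int_{U\cap\{|x|_k\ge b\}}e_k\le(\chi(b)+o(1))\,\frac{V_k}k,$$
where $\chi(0)<\infty$ and $\chi(b)\to0$ as $b\to\infty$. By (4) and (6), $P(M_i,\ X_1\in U)=O(V_i)$. For $b>1$ we also obtain
$$\limsup_i\ V_i^{-1}P\big(M_i\cap\{X_1\in U\}\cap\{|X_1|_i\ge b\text{ or }T>bi\}\big)\le C\chi(b)+Cb^{-c/d}.\tag{13}$$

*Step 3: the local volume.* Fix $(\tilde t,\tilde z)$ with $\tilde z\neq0$, and let $x=p+(\ell_i\tilde t,\ \ell_i\delta_i\tilde z)$. This change of variables has Jacobian $V_i$. Write the points of $\Omega\cap D(x,r\delta_i)$ as
$$y=p+(\ell_i\tilde t+\delta_iu,\ \ell_i\delta_i\zeta),\qquad\zeta\in[0,\infty)^c,\quad\|u\|^2+\ell_i^2\|\zeta-\tilde z\|^2<r^2 .$$
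The Jacobian of $(u,\zeta)\mapsto y$ is $\delta_i^d\ell_i^c=1/(\omega i)$. Taylor's formula gives
$$\frac{f(y)-f(x)}{\ell_i\delta_i}=(H\tilde t+o(1))\cdot u-(\lambda+o(1))\cdot(\zeta-\tilde z)+O(\delta_i/\ell_i).$$
In particular $\zeta$ stays bounded on $B(x,r\delta_i)$. The simplex $\{\zeta\ge0:\lambda\cdot\zeta\le s\}$ has volume $(s^+)^c/(c!\prod_j\lambda_j)$. By bounded convergence, for each $r>0$,
$$i\,g_x(r\delta_i)\to G_{a,w}(r),\qquad a=\kappa_0H\tilde t,\quad w=\kappa_0\lambda\cdot\tilde z,\tag{14}$$
where $\kappa_0=(\omega\,c!\prod_j\lambda_j)^{-1/c}$. The image of $d\tilde t\,d\tilde z$ under $(\tilde t,\tilde z)\mapsto(a,w)$ is $C_p\,d\nu$ for a constant $C_p>0$.

*Step 4: the limit.* We use the Poisson limit theorem (Resnick, 1987, Proposition 3.21): if, for each $i$, the $\xi_{i,j}$ are i.i.d. and $iP(\xi_{i,1}\in\cdot)$ converges vaguely to a measure $m$, then the point process $\{(j/i,\xi_{i,j})\}_j$ converges in law to a Poisson process of intensity $ds\times dm$. By (14), the pairs $(j/i,\ \|X_j-x\|/\delta_i)$ with $j\ge2$ and $f(X_j)\ge f(x)$ therefore converge to the process defining $P_{a,w}$.

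Fix $b>1$. We have $\alpha_i/\delta_i\to\beta^{-1/d}$, and $\delta_k/\delta_i-(k/i)^{-1/d}\to0$ uniformly for $i\le k\le bi$. The rescaled epochs have spacing $N/i\to0$. The limit process has finitely many points in bounded sets, at distinct times different from $1$ and $b$. Hence, jointly in law,
$$\max_{i\le k\le bi}\frac{\min(R_k,2\delta_i)}{\delta_k}\to\Xi:=\sup_{1\le s\le b}s^{1/d}\min(\rho(s),2),$$
$$\min(R_i/\alpha_i,\,2)\to\min(\beta^{1/d}\rho(1),\,2).$$

Either $\Xi\ge2$, or $\Xi=s^{1/d}r$, where $r$ is the radius of a point and $s$ is $b$ or the time of a point. Given the number of points in a bounded rectangle, their radii are independent of their times and have no atom except possibly at $0$. So neither limit variable has an atom at $1$. It follows that
$$P_x\Big(\bigcup_{i\le k\le bi}Q_k\Big)\to P_{a,w}(\mathcal M^b),\qquad\mathcal M^b=\{\rho(s)\ge s^{-1/d}\text{ for some }s\in[1,b]\}.$$
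The same holds after intersecting the two events with $\{R_i\ge\alpha_i\}$ and $\mathcal S$ respectively.

Integrate over $\|\tilde t\|+\|\tilde z\|<b$ by bounded convergence. Then let $b\to\infty$, using (13) and $\mathcal M^b\uparrow\mathcal M$. This gives both limits. The first is finite by Step 2, and positive because $P_{a,w}(\mathcal M)\ge e^{-G_{a,w}(1)}$. ∎

**LEMMA 9.** *In Theorem 3(b), $\Lambda_{d,c}(\beta)=1$ if $c=d$, and $(1-\beta^{-c/d})^+<\Lambda_{d,c}(\beta)<1$ if $c<d$.*

*Proof.* If $c=d$, all radii are $0$. Then $\mathcal M$ and $\mathcal S$ both say that no point arrives by time $1$, an event of probability $e^{-w^d}$.

Let $c<d$. The integrals defining $\Lambda_{d,c}$ are finite by Lemma 8. Put $r_0=\beta^{-1/d}$ and $s_0=\max(1,2^d\beta)$. Since $G_{a,w}$ is strictly increasing, with positive probability there is a point in $[0,1]\times(r_0/2,r_0)$ and none in $[0,s_0]\times[0,r_0/2]$. Then $\mathcal M$ occurs and $\mathcal S$ does not, so $\Lambda_{d,c}<1$.

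If $\beta\le1$, then $\mathcal S\subset\mathcal M$ and $\mathcal S$ has positive probability, so $\Lambda_{d,c}>0$.

If $\beta>1$, let $\mathcal M_\beta=\{\rho(s)\ge s^{-1/d}\text{ for some }s\ge\beta\}$. Since $\rho$ is nonincreasing, $\mathcal M\setminus\mathcal S=\mathcal M_\beta\setminus\mathcal S$. Divide times by $\beta$ and multiply radii by $\beta^{1/d}$. The identity
$$\beta\,G_{a,w}(\beta^{-1/d}r)=G_{a,\beta^{1/d}w}(r)$$
shows that $P_{a,w}(\mathcal M_\beta)=P_{a,\beta^{1/d}w}(\mathcal M)$. Therefore
$$\int P_{a,w}(\mathcal M_\beta)\,d\nu=\beta^{-c/d}\int P_{a,w}(\mathcal M)\,d\nu .$$
The event $\mathcal M_\beta\cap\mathcal S$ contains $\{\rho(\beta)\ge r_0\}$, which has positive probability. Hence $1-\Lambda_{d,c}(\beta)<\beta^{-c/d}$. ∎

## References

Barndorff-Nielsen, O.: 1961, 'On the rate of growth of the partial maxima of a sequence of independent identically distributed random variables', *Mathematica Scandinavica* **9**, pp. 383–394

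Bingham, N.H., Goldie, C.M. and Teugels, J.L.: 1987, *Regular Variation*, Cambridge University Press

Dette, H. and Henze, N.: 1989, 'The limit distribution of the largest nearest-neighbour link in the unit $d$-cube', *Journal of Applied Probability* **26**, pp. 67–80

Locatelli, M.: 1998, 'Relaxing the assumptions of the Multilevel Single Linkage algorithm', *Journal of Global Optimization* **13**, pp. 25–42

Locatelli, M. and Schoen, F.: 1996, 'Simple Linkage: Analysis of a Threshold-accepting Global Optimization Method', *Journal of Global Optimization* **9**, pp. 95–111

Locatelli, M. and Schoen, F.: 1999, 'Random Linkage: a family of acceptance/rejection algorithms for global optimisation', *Mathematical Programming* **85**, pp. 379–396

Penrose, M.D. and Yang, X.: 2023, 'Largest nearest-neighbour link and connectivity threshold in a polytopal random sample', arXiv:2301.02506

Resnick, S.I.: 1987, *Extreme Values, Regular Variation, and Point Processes*, Springer

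Rinnooy Kan, A.H.G. and Timmer, G.T.: 1987a, 'Stochastic Global Optimization Methods. Part I: Clustering Methods', *Mathematical Programming* **39**, pp. 27–56

Rinnooy Kan, A.H.G. and Timmer, G.T.: 1987b, 'Stochastic Global Optimization Methods. Part II: Multi Level Methods', *Mathematical Programming* **39**, pp. 57–78

Robbins, H. and Siegmund, D.: 1972, 'On the law of the iterated logarithm for maxima and minima', *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* **3**, pp. 51–70

Schoen, F.: 1998, 'Random and quasi-random linkage methods in global optimization', *Journal of Global Optimization* **13**, pp. 445–454
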